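# Locally Private Regression from Low-Noise Data: Minimax Rates for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In locally private learning, each user randomizes its sample before sending it to a server. For regression of an $s$-smooth function of $d$ variables from $n$ users at privacy level $\epsilon$, known estimators have squared error $N^{-s/(s+d)}$, where $N=n\epsilon^2$. This guarantee does not improve when the labels are nearly noiseless. We determine the minimax risk for every noise level $\sigma$ and every number $R$ of interaction rounds, up to constants that depend only on $s$ and $d$. For $d\ge2$ it is
$$N^{-\frac sd(1-q^R)}+(\sigma^2/N)^{\frac{s}{s+d}},\qquad q=\frac{(s-1)_+}{(s-1)_++d},$$
and for $d=1$ it is given by an explicit recursion. Thus one round is optimal when $s\le1$. When $s>1$ and the labels are noiseless, each further round gives a polynomial gain, and $\log_{1/q}\ln N\pm O(1)$ rounds are necessary and sufficient for the best rate. Our protocol treats the privacy mechanism as a noisy channel and adapts the time-varying precoding of over-the-air federated learning. The converse rests on a Fourier bound for private channels that do not know the local slope of the target. We also obtain a round hierarchy for noiseless linear regression.

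## I. Introduction

Local differential privacy (LDP) allows a server to learn from data that it never sees [1], [2]. Each user passes its sample through a randomizer whose output depends only weakly on its input. This protection costs accuracy. It can also cost time, since a server that adapts the randomizers to earlier answers needs several communication rounds.

How much these rounds help is a basic question about the model [1], [3]. Interaction is known to help for masked parities [1], halfspaces [4], pointer chasing [5] and quadratic functionals [6]. It also helps in vertical federated regression, which has a different privacy model [7]. For nonparametric regression under LDP, the established rate $N^{-s/(s+d)}$ is attained in one round [8]–[10]. Those analyses hold the label noise fixed.

The noise level matters, however. Without privacy, the squared error falls from $n^{-2s/(2s+d)}$ to $n^{-2s/d}$ as the noise vanishes [11], and the whole transition has been characterized [12]. Under central privacy, optimization problems with quadratic growth become much easier when the data can be interpolated [13]. Existing locally private regression estimators have no such gain, because their privacy noise is calibrated to the full range of the labels. To our knowledge, neither the minimax rate under LDP at low noise nor the number of rounds it requires has been determined.

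A similar error floor appears when federated learning is run over a wireless channel. Sery, Shlezinger, Cohen and Eldar [14] remove it with their COTAF algorithm. Users transmit differences from the last broadcast model, multiplied by a gain that grows as these differences shrink. The server divides by the gain, so a fixed channel noise has a vanishing effect.

We apply this idea to the privacy mechanism, which is also a channel with a bounded input and fixed noise. The resulting protocol is called precoded residual iterative multiscale estimation (PRIME). To raise the gain several times within one round, it reduces the amplified residual modulo one. This removes the unknown offset of the residual but not its unknown slope. We prove that no protocol avoids the cost of that slope, and that this cost determines the value of a round.

We give three theorems. The first bounds the risk of PRIME, and the second is a matching lower bound for all protocols. Together they settle the minimax rate with no logarithmic gap, uniformly in $n,\epsilon,\sigma$ and $R$. The third treats linear models. For example, take noiseless labels with $s=3$ and $d=2$. The earlier rate $N^{-3/5}$ improves to $N^{-3/4}$ with one round, $N^{-9/8}$ with two rounds, and $N^{-3/2}$ with unrestricted rounds. Each of these is optimal.

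Section II sets up the model. Section III presents PRIME and the theorems, Section IV evaluates the rates, and Section V concludes. Proofs are in the appendix.

We write $a\vee b=\max(a,b)$ and $a_+=a\vee0$. The supremum norm on a set $I$ is $\|\cdot\|_I$, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm on $[0,1]^d$. Lipschitz constants refer to the $\ell_\infty$ distance. Positive constants $c,C$ depend only on $s$ and $d$ and may change between lines, while numbered constants are fixed. The symbol $\asymp$ means equality up to such constants.

## II. System Model

We describe the learning task, the privacy constraint and the standard estimator, and then state the problem.

### A. Regression

Each of $n$ users holds an independent copy of $(X,Y)$, where $X\in[0,1]^d$ and
$$Y=f(X)+\xi .$$
The function $f$ is unknown and has smoothness $s>0$. The noise $\xi$ has size at most $\sigma\in[0,1]$.

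### B. Privacy Channel Model

A channel $Q$ with standard Borel output is *$\epsilon$-private* if $Q(E\mid x,y)\le e^\epsilon Q(E\mid x',y')$ for all events $E$ and all inputs. We take $\epsilon\in(0,1]$ and assume $N=n\epsilon^2\ge1$.

In each round of an *$R$-round protocol*, the server selects users who have not yet spoken and assigns an $\epsilon$-private channel to each. These choices may depend on public randomness and on all messages from earlier rounds. After round $R$, the server outputs $\hat f$. The case $R=1$ is the non-interactive model, and unrestricted $R$ is the sequentially interactive model.

### C. Privatized Local Averaging

The standard estimator [8], [9] divides the domain into cells of side $h$. Each user reports its cell indicator and the product of that indicator with its label, adding Laplace noise to every coordinate. For $s\le1$, the squared error is of order $h^{2s}+1/(Nh^{2d})$. Optimizing over $h$ gives $N^{-s/(s+d)}$. The second term comes from the privacy noise and remains when $\sigma=0$.

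### D. Problem Formulation

Our goal is to determine
$$\mathcal R_R=\inf_{R\text{-round protocols}}\ \sup\ \mathbb E\|\hat f-f\|_2^2,\qquad \mathcal R_\infty=\inf_R\mathcal R_R .$$
The supremum is over all distributions satisfying assumptions AS1–AS3 of Section III-B. The protocol may depend on $s$ and $\sigma$.

## III. The Precoded Residual Iterative Multiscale Estimation (PRIME) Algorithm

We first describe the protocol and state its guarantees. We then extend them to linear models and discuss their scope. Throughout, let
$$\ell=\lceil s\rceil-1,\qquad k=\min(d,2),\qquad s'=(s-1)_+,\qquad q=\frac{ks'}{ks'+2d}.$$

### A. Precoding and Reception Algorithm

The server keeps an estimate that is a polynomial of degree at most $\ell$ on each dyadic cube, or *cell*. A refinement step works on cells of side $h$ and uses $n'$ fresh users. These users know a baseline $b$, broadcast at the start of the round. The server holds an estimate $\tilde f$, which may be more recent than $b$.

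The step has two further parameters. The number $\Delta$ is intended to bound $|f-\tilde f|$, and $A$ is intended to bound the Lipschitz constant of $\tilde f-b$.

**Precoding.** Set $m=\sigma\vee\Delta$. Let $M_0=m$ if $d=1$, and $M_0=m\vee Ah$ if $d\ge2$. The gain is $1/M$, where $M=12M_0$.

Divide each cell into subcells of side $h'$, the largest of $h,h/2,h/4,\dots$ with $Ah'\le M_0$. For a subcell $D$, let $x_D$ be its center and $u_D(x)\in[0,1]^d$ its rescaled coordinates. With $\operatorname{saw}(y)=y-\lfloor y+\frac12\rfloor$, each user computes
$$S_0=\operatorname{saw}\Big(\frac{Y-b(X)}M\Big),\qquad S_1=\operatorname{saw}\Big(\frac{Y-b(X)}M-\frac12\Big),\qquad S_2=1 .$$
For every subcell $D$, multi-index $|\gamma|\le2\ell$ and $e\in\{0,1,2\}$, it sends
$$Z_{D,\gamma,e}=\mathbf 1\{X\in D\}\,u_D(X)^\gamma S_e+\operatorname{Lap}(6L/\epsilon). \tag{1}$$
Here $L$ is the number of multi-indices, and the Laplace variables are independent. Before noise is added, the vector has $\ell_1$ norm at most $3L$. Hence (1) is $\epsilon$-private [15].

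**Reception.** Fix a cell $I$. Let $P$ equal $\sum_\gamma P_{D,\gamma}u_D^\gamma$ on each subcell $D\subset I$, and let $e(D)\in\{0,1,2\}$. Then
$$\hat E[P,e]=\frac1{n'h^d}\sum_{i=1}^{n'}\sum_{D\subset I}\sum_\gamma P_{D,\gamma}Z^{(i)}_{D,\gamma,e(D)} \tag{2}$$
is unbiased for $h^{-d}\sum_{D\subset I}\mathbb E[\mathbf 1\{X\in D\}P(X)S_{e(D)}]$.

The server lets $\nu_D$ be a point of $\frac12\mathbb Z$ nearest to $(\tilde f-b)(x_D)/M$. It sets $e^*(D)=2\nu_D\bmod2$, and $P^*=(\tilde f-b)/M-\nu_D$ on $D$.

Let $\varphi=(\varphi_i)$ be a basis of the polynomials of degree at most $\ell$, orthonormal for the uniform probability measure on $I$. The server computes
$$\hat G_{ii'}=\hat E[\varphi_i\varphi_{i'},2],\qquad \hat v_i=M\hat E[\varphi_i,e^*]-M\hat E[\varphi_iP^*,2].$$
Its new estimate on $I$ is
$$\tilde f^+=\tilde f+\langle\hat G^{-1}\hat v,\varphi\rangle, \tag{3}$$
or $\tilde f$ if $\hat G$ is singular.

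**Schedule.** We will show that a step needs on the order of $T/\epsilon^2$ users, where
$$T(\Delta,A,h)=h^{-2d}\Big(1\vee\frac\sigma\Delta\Big)^{2-k}\Big(1\vee\frac\sigma\Delta\vee\frac{Ah}\Delta\Big)^k. \tag{4}$$
A baseline of resolution $g$ leaves a slope of order $g^{s-1}$. The cost of reaching resolution $h$ from it is therefore
$$W(h,g)=h^{-2d}\big(1\vee\sigma h^{-s}\big)^{2-k}\big(1\vee\sigma h^{-s}\vee(g/h)^{s'}\big)^k .$$
This function is continuous and strictly decreasing in $h$. Define the resolutions $h_r$ by
$$h_0=1,\qquad W(h_r,h_{r-1})=N. \tag{5}$$
The solution of $W(h,h)=N$ is
$$h_\infty=N^{-1/(2d)}\vee(\sigma^2/N)^{1/(2s+2d)}.$$

**Algorithm 1 (one run, with parameter $t\ge1$).** The constants $c_0,c_1,c_2$ are fixed in Appendix A.

1. For $0\le r\le R$, let $g_r=2^{-j_r}$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\min(1,t2^{R-r}h_r)$. Set $f_0=0$ and $\Delta_j=2c_02^{-js}$.
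2. In round $r$, broadcast $b=f_{j_{r-1}}$. Set $A=c_2g_{r-1}^{s-1}$ if $s>1$, and $A=0$ otherwise.
3. For all $j_{r-1}<j\le j_r$ simultaneously, collect messages (1) with $h=2^{-j}$ and $\Delta=\Delta_{j-1}$. Level $j$ uses $\lceil c_1T(\Delta,A,h)/(\delta_j\epsilon^2)\rceil$ users, where $\delta_j=2^{-(j_r-j)-(R-r)-4}$.
4. Process these levels in increasing order, obtaining $f_j$ from $\tilde f=f_{j-1}$ by (3).
5. After round $R$, output $f_{j_R}$.

PRIME performs several runs in parallel on disjoint users. It combines them by pointwise medians and intersection of confidence intervals, as specified at the end of Appendix A.

### B. Performance Analysis

We make the following assumptions.

- **AS1.** The partial derivatives of $f$ of orders $0,\dots,\ell$ are bounded by one. Those of order $\ell$ are $(s-\ell)$-Hölder with constant one.
- **AS2.** The covariate $X$ has an unknown density with values in $[\frac12,2]$.
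- **AS3.** The noise satisfies $\mathbb E[\xi\mid X]=0$ and $|\xi|\le\sigma$.

**Theorem 1.** *Under AS1–AS3, for every $R\ge1$, PRIME is an $R$-round protocol with at most $n$ users, and*
$$\mathbb E\|\hat f-f\|_2^2\le Ch_R^{2s}.$$

*Proof.* See Appendix A.

The next theorem shows that no choice of channels does better, even when the covariate and noise distributions are known.

**Theorem 2.** *Let $X$ be uniform on $[0,1]^d$, and let $\xi$ be independent of $X$ and uniform on $[-\sigma,\sigma]$. For every $R$-round protocol there is an $f$ satisfying AS1 with*
$$\mathbb E\|\hat f-f\|_2^2\ge ch_R^{2s}.$$

*Proof.* See Appendix B.

Thus $\mathcal R_R\asymp h_R^{2s}$, with constants independent of $R$. Solving (5) gives explicit rates.

**Corollary 1.**

*(i) If $d\ge2$, or $\sigma=0$, or $s\le1$, then*
$$\mathcal R_R\asymp N^{-\frac sd(1-q^R)}+(\sigma^2/N)^{\frac s{s+d}}. \tag{6}$$

*(ii) If $d=1$ and $s>1$, then $\mathcal R_R\asymp h_R^{2s}$ with*
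$$h_r=h_\infty\vee(h_{r-1}^{s-1}/N)^{\frac1{s+1}}\vee(\sigma h_{r-1}^{s-1}/N)^{\frac1{2s+1}} .$$

*(iii) In all cases, $\mathcal R_\infty\asymp N^{-s/d}+(\sigma^2/N)^{s/(s+d)}$. One round attains this rate if $s\le1$. If $s>1$, then $\log_{1/q}\ln N+O(1)$ rounds attain it. For $\sigma=0$, attaining it within a fixed factor requires $\log_{1/q}\ln N-O(1)$ rounds.*

*Proof.* Expand $W$ as a maximum of decreasing powers of $h$. Then $h_r$ is the largest of the values at which these powers equal $N$. This gives (ii).

In case (i) it gives $h_r=h_\infty\vee h_*(h_{r-1}/h_*)^q$, where $h_*=N^{-1/(2d)}\le h_\infty$. By induction, $h_R=h_\infty\vee h_*^{1-q^R}$.

For (iii), Lemma 1 in Appendix A gives $0\le\ln(h_R/h_\infty)\le q^R\ln N/(2d)$. By (i), the second inequality is an equality when $\sigma=0$. ∎

When $\sigma$ is a positive constant, these results recover the known rate. When $\sigma=0$ and $d\ge2$, one round never beats $N^{-1}$, however smooth $f$ is. With interaction, the exponent $s/d$ grows without bound in $s$.

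### C. Extension to Linear Models

The same tools apply when $f$ is affine and the labels are noiseless. Let $\alpha_R$ be the infimum of all $\alpha$ for which some $R$-round protocol guarantees $\|\hat f-f\|_2\le\alpha$ with probability at least $4/5$. The guarantee must hold for every affine $f$ bounded by one on $[0,1]^d$, under AS2.

**Theorem 3.** *With constants depending only on $d$,*
$$(c/N)^{R/k}\le\alpha_R\le(CR^2/N)^{R/k}.$$

*Proof.* See Appendix C.

For fixed $R$, error $\alpha$ therefore requires $\Theta(\alpha^{-k/R}/\epsilon^2)$ users. Using only $\operatorname{polylog}(1/\alpha)/\epsilon^2$ users requires $\Theta(\log(1/\alpha)/\log\log(1/\alpha))$ rounds. The round lower bounds of [3] for convex optimization concern algorithms restricted to neighborhood-based oracles. Theorem 3 places no restriction on the private channels.

### D. Discussion

Several ingredients come from earlier work.

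- The growing gain and the rescaling at the server follow COTAF [14]. Amplifying a shrinking error goes back to Schalkwijk and Kailath [16], and was used for bandits over Gaussian channels in [17].
- Reporting a value modulo several scales was used for scalar private mean estimation in [18].
- The combination of confidence intervals follows [19].
- The $\chi^2$ estimate for private channels and the lower bound of order $h_\infty^{2s}$ follow the method of [2].
- Nested priors with one level per round appear in batched optimization [20].
- Our Fourier calculation is a form of the classical smoothing estimate for the Radon transform [21].

The new step is to identify (4) as the exact order of the cost of refining an estimate when the users do not know its slope. Lemma 2 attains this cost, and Lemma 3 shows that it is unavoidable.

The analysis assumes bounded noise, known $s$ and $\sigma$, pure privacy with $\epsilon\le1$, and one message per user. We do not treat adaptation or protocols that revisit users, and we have not optimized the message length.

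## IV. Numerical Evaluations

The values in this section are computed from (6), not from simulations. The table lists the exponent $a$ in the risk $N^{-a}$ for noiseless labels.

| $(s,d)$ | Fixed-noise rate | $R=1$ | $R=2$ | $R=3$ | Unrestricted |
|---|---|---|---|---|---|
| $(1,2)$ | $1/3$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $(2,1)$ | $2/3$ | $4/3$ | $16/9$ | $52/27$ | $2$ |
| $(2,2)$ | $1/2$ | $2/3$ | $8/9$ | $26/27$ | $1$ |
| $(3,2)$ | $3/5$ | $3/4$ | $9/8$ | $21/16$ | $3/2$ |

Label noise limits how many rounds are useful. Take $(s,d)=(3,2)$ and $\sigma=N^{-\zeta}$. One round is optimal exactly when $\zeta\le1/8$. The optimal rate needs two rounds at $\zeta=1/4$ and three at $\zeta=1/2$. For $\zeta\ge3/4$, no fixed number of rounds suffices.

## V. Conclusions

We determined the minimax risk of locally private Hölder regression for every noise level and number of rounds. Amplifying residuals before privatization removes the error floor of existing estimators. Modular encoding does this in one round up to Lipschitz smoothness. For smoother functions, users must also learn the local slope, and this produces a strict hierarchy of rates.

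## Appendix

### A. Proof of Theorem 1

We record properties of the schedule, analyze one step and one run, and then convert a probability bound into a risk bound.

**Properties of the schedule.** For $t\ge1$, the definition of $W$ gives
$$W(th,g)\le W(th,tg)\le t^{-2d}W(h,g),\qquad W(h,g)\le W(h,tg)\le t^{ks'}W(h,g). \tag{7}$$

**Lemma 1.** *The sequence $h_r$ is nonincreasing, and $\lambda_r=\ln(h_r/h_\infty)$ satisfies $0\le\lambda_r\le q\lambda_{r-1}$.*

*Proof.* We have $h_0\ge h_\infty$. Suppose $h_{r-1}=e^\lambda h_\infty$ with $\lambda\ge0$. Then $W(h_\infty,h_{r-1})\ge N$, so $h_r\ge h_\infty$. By (7),
$$W(e^{q\lambda}h_\infty,e^\lambda h_\infty)\le e^{-2dq\lambda}e^{ks'(1-q)\lambda}N=N .$$
Hence $h_r\le e^{q\lambda}h_\infty\le h_{r-1}$. ∎

**One step.** For a cell $I$ of side $h$, define
$$G=h^{-d}\,\mathbb E[\mathbf 1\{X\in I\}\varphi(X)\varphi(X)^\top].$$
By AS2, its eigenvalues lie in $[\frac12,2]$. Let $\Pi_I$ be the least-squares projection onto polynomials of degree at most $\ell$, under the law of $X$ restricted to $I$.

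Since $\|\varphi_i\|_I\le C$, the operator $\Pi_I$ has norm at most $C$ for $\|\cdot\|_I$. Taylor's theorem then gives a constant $c_0\ge1$ such that, under AS1,
$$\|\Pi_If-f\|_I\le c_0h^s. \tag{8}$$

**Lemma 2.** *Assume AS2 and AS3. Suppose that, on $I$, the functions $b$ and $\tilde f$ are fixed polynomials of degree at most $\ell$, that $\|f-\tilde f\|_I\le\Delta$, and that $\tilde f-b$ is $A$-Lipschitz. There is a constant $c_1\ge1$ such that, if $n'\epsilon^2\ge c_1T(\Delta,A,h)/\delta$, then with probability at least $1-\delta$,*
$$\|\tilde f^+-\Pi_If\|_I\le2^{-s-1}\Delta .$$

*Proof.* If $X\in D\subset I$, then
$$|Y-b(X)-(\tilde f-b)(x_D)|\le\sigma+\Delta+Ah'/2\le\tfrac52M_0<M/4 .$$
Thus $|(Y-b(X))/M-\nu_D|<\frac12$. Since saw has period one and is the identity on $(-\frac12,\frac12)$,
$$Y-\tilde f(X)=M\big(S_{e^*(D)}-P^*(X)\big).$$
It follows that $\hat G$ is unbiased for $G$ and that $\hat v$ is unbiased for
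$$v=h^{-d}\,\mathbb E[\mathbf 1\{X\in I\}\varphi(X)(f-\tilde f)(X)].$$
Moreover, $\|v\|\le C\Delta$ and $\Pi_If=\tilde f+\langle G^{-1}v,\varphi\rangle$.

We have $|P^*|\le\frac14+\frac1{24}$. So every piecewise polynomial used in (2) is bounded by $C$. By equivalence of norms on polynomials, so are its coefficients $P_{D,\gamma}$.

Let $\kappa=(h/h')^d$ be the number of subcells of $I$. One user contributes to the sum in (2) a bounded term and at most $L\kappa$ independent Laplace terms with bounded weights. Each estimate (2) therefore has variance at most $C\kappa/(h^{2d}n'\epsilon^2)$.

If $d\ge2$, then $\kappa=1$. If $d=1$, then $\kappa\le2(m\vee Ah)/m$. In both cases,
$$M^2\kappa\le Cm^{2-k}(m\vee Ah)^k=C\Delta^2h^{2d}T .$$
Since $M\ge\Delta$, we obtain
$$\mathbb E\|\hat G-G\|_F^2+\Delta^{-2}\,\mathbb E\|\hat v-v\|^2\le CT/(n'\epsilon^2).$$

Fix $\eta\le\frac14$. For $c_1$ large in terms of $\eta$, Markov's inequality gives $\|\hat G-G\|_F\le\eta$ and $\|\hat v-v\|\le\eta\Delta$ with probability at least $1-\delta$. On this event $\|\hat G^{-1}\|\le4$, and
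$$\|\hat G^{-1}\hat v-G^{-1}v\|=\big\|\hat G^{-1}\big(\hat v-v-(\hat G-G)G^{-1}v\big)\big\|\le C\eta\Delta .$$
A sufficiently small constant $\eta$ proves the lemma. ∎

**One run.** Fix $x$, and let $I_j$ be the cell of side $2^{-j}$ containing it. Call level $j$ *good* if $\|f_j-f\|_{I_j}\le\Delta_j$. Level $0$ is good.

Let level $j$ belong to round $r$, and suppose all earlier levels are good. For $i<j$, the polynomial $f_i-f_{i-1}$ is bounded by $2\Delta_{i-1}$ on $I_i$. By equivalence of norms, it is $C2^{-i(s-1)}$-Lipschitz there.

If $s>1$, summing over $j_{r-1}<i<j$ shows that $f_{j-1}-b$ is $c_2g_{r-1}^{s-1}$-Lipschitz on $I_j$, for a suitable constant $c_2$. If $s\le1$, this difference is constant on $I_j$.

Conditionally on the messages of earlier levels, the users of level $j$ are fresh, so Lemma 2 applies. Together with (8), it shows that, except with probability $\delta_j$,
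$$\|f_j-f\|_{I_j}\le c_02^{-js}+2^{-s-1}\Delta_{j-1}=\Delta_j .$$
Since $\sum_j\delta_j\le\frac14$ and $g_R\le2th_R$, there is a constant $c_3\ge1$ with
$$\mathbb P\big(|f_{j_R}(x)-f(x)|>c_3(th_R)^s\big)\le\tfrac14. \tag{9}$$

Next we count users. At level $j$ of round $r$, equations (4) and (7) give
$$1\le T(\Delta_{j-1},A,2^{-j})\le CW(2^{-j},g_{r-1})\le C4^{-(j_r-j)}W(g_r,g_{r-1}).$$
Round $r$ therefore uses at most $C\epsilon^{-2}2^{R-r}W(g_r,g_{r-1})$ users.

Put $t_r=t2^{R-r}$. If the round is nonempty, then $g_r\ge t_rh_r$ and $g_{r-1}\le4t_rh_{r-1}$. By (5) and (7),
$$W(g_r,g_{r-1})\le Ct_r^{-2d}N\le Ct^{-2d}4^{-(R-r)}N .$$
Summing over $r$, one run uses at most $c_4t^{-2d}n$ users. If $th_R\ge1$, it uses none and outputs zero, and the error bound in (9) holds surely.

**Combining runs.** Choose an integer $\beta$ with $e^{-\beta/8}\le4^{-s}/2$. Choose $t_*\ge1$ with $c_4\beta t_*^{-2d}\le1$. Let $i^*$ be the first $i\ge1$ with $t_*2^ih_R\ge1$.

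For each $i\le i^*$, PRIME performs $\beta i$ independent runs with $t=t_*2^i$. All runs share the same $R$ rounds. They use at most $n\sum_{i\ge1}i4^{-i}\le n$ users in total.

Let $J_i(x)$ be the interval of radius $\rho_i=c_3(t_*2^ih_R)^s$ around the median of the $i$th group of outputs at $x$. By (9) and Hoeffding's inequality, $J_i(x)$ misses $f(x)$ with probability at most $e^{-\beta i/8}$. The interval $J_{i^*}(x)$ always contains $f(x)$.

PRIME finds the least $i$ for which $\bigcap_{i'=i}^{i^*}J_{i'}(x)$ is nonempty. It outputs the midpoint of this intersection as $\hat f(x)$.

If no interval misses $f(x)$, the error is at most $2\rho_1$. If the last one to miss has index $i$, then both $f(x)$ and $\hat f(x)$ lie in $J_{i+1}(x)$. Hence
$$\mathbb E(\hat f(x)-f(x))^2\le4\rho_1^2+4\sum_{i\ge1}\rho_{i+1}^2e^{-\beta i/8}\le8\rho_1^2\le Ch_R^{2s}.$$
Integrating over $x$ proves the theorem. ∎

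### B. Proof of Theorem 2

We first bound the information in one message. We then build a prior with one level for each round, and compare the protocol with an experiment that reveals these levels one at a time.

Write $QP_f$ for the output law of a channel $Q$ applied to $(X,f(X)+\xi)$, with $X$ and $\xi$ as in the theorem.

**Information in one message.**

**Lemma 3.** *Let $B$ be a cube of side $4h$. Let $o\in\mathbb R^d$ and $a,A\ge0$ satisfy $A\|x-o\|_\infty\le a$ on $B$. Let $\theta=(\theta^0,\theta')$ be uniform on $[-1,1]^{1+d}$, and suppose that*
$$f_\theta(x)=F(x)+a\theta^0+A\langle\theta',x-o\rangle\qquad(x\in B).$$
*Let $p$ vanish outside $B$ and satisfy $|p|\le\Delta$. If $F$, $p$ and the $\epsilon$-private channel $Q$ do not depend on $\theta$, then*
$$\mathbb E_\theta\operatorname{KL}(QP_{f_\theta}\,\|\,QP_{f_\theta+p})\le C\epsilon^2/T(\Delta,A,h).$$

*Proof.* Let $\mu$ be the output law of $Q$ at one fixed input. The channel has densities $\pi(z\mid x,y)\in[e^{-\epsilon},e^\epsilon]$ with respect to $\mu$. Fix $z$ and put
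$$K(x,y)=\pi(z\mid x,F(x)+y)-1$$
for $x\in B\cap[0,1]^d$, and $K=0$ for other $x$. Then $|K|\le2\epsilon$.

With $y_0=a\theta^0$ and $\beta=A\theta'$, the two output densities differ at $z$ by
$$\Gamma(y_0,\beta)=\int_B\mathbb E_\xi\big[K(x,y_0+\langle\beta,x-o\rangle+\xi)-K(x,y_0+\langle\beta,x-o\rangle+p(x)+\xi)\big]\,dx .$$
Since $\operatorname{KL}\le\chi^2\le e^\epsilon\int\Gamma^2\,d\mu$, it suffices to prove $\mathbb E_\theta\Gamma^2\le C\epsilon^2/T$ for every $z$. Write
$$m=\sigma\vee\Delta,\qquad V=m^{2-k}(m\vee Ah)^k,\qquad\text{so that}\qquad 1/T=h^{2d}\Delta^2/V .$$

*Case $Ah\le m$.* The laws of $\xi$ and $\xi+p(x)$ are within total variation distance $\Delta/m$. Thus $|\Gamma|\le4\epsilon(4h)^d\Delta/m$. Since $V=m^2$, the claim follows.

*Case $Ah>m$.* The hypothesis on $B$ gives $a\ge2Ah$, so $\sigma,\Delta\le a$. Only arguments $|y|\le(d+3)a$ of $K$ occur, and we set $K=0$ outside this range. Then
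$$\iint K^2\,dx\,dy\le C\epsilon^2h^da. \tag{10}$$

Let $\hat K(x,\omega)$ be the Fourier transform of $K$ in $y$. The transform of $\Gamma$ in $y_0$ is
$$\hat\Gamma(\omega,\beta)=\int_BH(x,\omega)e^{i\omega\langle\beta,x-o\rangle}dx,\qquad H=\hat K(x,\omega)\,\mathbb E[e^{i\omega\xi}]\,(1-e^{i\omega p(x)}).$$

We bound $\mathbb E_\beta|\hat\Gamma|^2$ in two ways. Cauchy–Schwarz gives $(4h)^d\int|H|^2dx$. Alternatively, extend the integral over $\beta$ from $[-A,A]^d$ to $\mathbb R^d$. Plancherel's identity in $x$ then gives $(2A)^{-d}(2\pi/|\omega|)^d\int|H|^2dx$. Therefore
$$\mathbb E_\beta|\hat\Gamma|^2\le(4h)^d\,(1\vee Ah|\omega|)^{-d}\int|H|^2dx. \tag{11}$$

Put $M_\omega=m\vee|\omega|^{-1}$. We have $|\mathbb Ee^{i\omega\xi}|\le\min(1,1/(\sigma|\omega|))$ and $|1-e^{i\omega p}|\le\min(2,\Delta|\omega|)$. The product of these bounds is at most each of $\Delta|\omega|$, $2$ and $\Delta/\sigma$. Hence $|H|\le2\Delta|\hat K|/M_\omega$.

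Since $|\omega|\ge1/M_\omega$, $d\ge k$ and $M_\omega\ge m$,
$$M_\omega^2(1\vee Ah|\omega|)^d\ge M_\omega^{2-k}(M_\omega\vee Ah)^k\ge V .$$
So (11) is at most $Ch^d\Delta^2V^{-1}\int|\hat K|^2dx$.

Finally, extend the integral over $y_0$ from $[-a,a]$ to $\mathbb R$. Plancherel's identity and (10) give
$$\mathbb E_\theta\Gamma^2\le\frac1{4\pi a}\int\mathbb E_\beta|\hat\Gamma|^2d\omega\le\frac{Ch^d\Delta^2}{aV}\iint K^2\le\frac{C\epsilon^2h^{2d}\Delta^2}V .\qquad∎$$

**The prior.** First suppose $\lambda_R>q\ln4/(1-q)$. Then $s>1$, and Lemma 1 gives
$$\lambda_{r-1}-\lambda_r\ge(1/q-1)\lambda_R\ge\ln4\qquad(1\le r\le R).$$
For small constants $t\le\frac14$ and $w$, define
$$g_r=th_r,\qquad a_r=w2^{-(R-r)}g_r^s\qquad(0\le r\le R).$$
These scales satisfy $g_r\le g_{r-1}/4$.

Fix a smooth function $\psi$ with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. For $r<R$ and $o\in g_r\mathbb Z^d$, let
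$$\phi_{r,o}(x)=a_r\psi(u)\big(\theta^0_{r,o}+\langle\theta'_{r,o},u\rangle\big),\qquad u=(x-o)/g_r,$$
with independent coefficients uniform on $[-1,1]$.

For level $R$, place $\lfloor1/(4g_R)\rfloor^d\ge(8g_R)^{-d}$ cubes of side $4g_R$, with disjoint interiors, inside $[0,1]^d$. For each center $o$, let
$$\psi_o=\psi((\cdot-o)/g_R),\qquad \phi_{R,o}=a_R\tau_o\psi_o,$$
where the $\tau_o$ are independent uniform signs.

Let $f$ be the sum of all the $\phi_{r,o}$. Supports within a level have bounded overlap, so level $r$ has Hölder norm at most $Cw2^{-(R-r)}$. Thus $f$ satisfies AS1 when $w$ is small.

**Revealing one level per round.** Fix a center $o_R$ of level $R$. Going backwards, let $o_{r-1}$ be a point of $g_{r-1}\mathbb Z^d$ nearest to $o_r$. Put $B_r=o_r+[-2g_r,2g_r]^d$. Since $g_{r-1}/2+2g_r\le g_{r-1}$,
$$B_r\subset o_{r-1}+[-g_{r-1},g_{r-1}]^d .$$
So the cubes $B_r$ are nested, and on $B_r$ the function $\phi_{r-1,o_{r-1}}$ is affine.

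Define $p_r=\sum_{r'\ge r}\phi_{r',o_{r'}}$. It vanishes outside $B_r$. Since $a_{r+1}\le a_r/2$, it is bounded by $\Delta^{(r)}=2(1+2d)a_r$. For small $w$, we have $\Delta^{(r)}\le h_r^s$.

Let $\mathbb P$ be the joint law of all coefficients, the public randomness and the transcript. Let $\mathbb Q$ be the corresponding law when users speaking in round $r$ draw their labels from $f-p_r$ instead of $f$. By the chain rule,
$$\operatorname{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\sum_{r=1}^R\ \sum_{i\text{ in round }r}\operatorname{KL}(Q_iP_{f-p_r}\,\|\,Q_iP_f). \tag{12}$$

Under $\mathbb Q$, the messages before round $r$ do not involve $\theta_{r-1,o_{r-1}}$. Condition on those messages, the public randomness and all other coefficients. Then $\theta_{r-1,o_{r-1}}$ is still uniform, while $p_r$ and the users and channels of round $r$ are fixed.

Lemma 3 therefore applies with $B=B_r$, $o=o_{r-1}$, $a=a_{r-1}$ and $A=a_{r-1}/g_{r-1}$. The ratios in (4) satisfy
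$$\frac\sigma{\Delta^{(r)}}\ge\sigma h_r^{-s},\qquad\frac{Ag_r}{\Delta^{(r)}}=\frac{(h_{r-1}/h_r)^{s-1}}{4(1+2d)} .$$
Consequently,
$$T(\Delta^{(r)},A,g_r)\ge ct^{-2d}W(h_r,h_{r-1})=ct^{-2d}N .$$

At most $n$ users speak, so (12) is at most $Ct^{2d}$. Choose $t$ to make this at most $1/8$. Pinsker's inequality gives $\operatorname{TV}(\mathbb P,\mathbb Q)\le\frac14$.

**From testing to estimation.** Write $o=o_R$, and consider the test
$$\hat\tau=\operatorname{sign}\int\big(\hat f-(f-\phi_{R,o})\big)\psi_o ,$$
with ties resolved as $+1$. It depends only on the protocol's output and the coefficients other than $\tau_o$. Under $\mathbb Q$ it is independent of $\tau_o$, so it errs with probability $\frac12$. Under $\mathbb P$ it therefore errs with probability at least $\frac14$.

When it errs, $|\int(\hat f-f)\psi_o|\ge a_R\|\psi_o\|_2^2$. Cauchy–Schwarz then gives
$$\int_{B_R}(\hat f-f)^2\ge a_R^2\|\psi_o\|_2^2\ge a_R^2(2g_R)^d .$$
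The law $\mathbb P$ is the same for every choice of $o_R$. Summing over the cubes of level $R$ shows that the Bayes risk is at least $ca_R^2\ge ch_R^{2s}$.

**The remaining case.** If $\lambda_R\le q\ln4/(1-q)$, then $h_R\le Ch_\infty$. Use only the last level of the prior, with $g_R=th_\infty$ and $a_R=wg_R^s$. Under $\mathbb Q$, omit $\phi_{R,o}$ in every round.

Lemma 3 applies with $a=A=0$ and $\Delta=a_R$, and
$$T(a_R,0,g_R)\ge t^{-2d}W(h_\infty,h_\infty)=t^{-2d}N .$$
The same chain rule and testing argument give risk at least $ch_\infty^{2s}\ge ch_R^{2s}$. ∎

### C. Proof of Theorem 3

**Upper bound.** Apply Lemma 2 with $s=2$, $\sigma=0$ and the single cell $I=[0,1]^d$. Here $\Pi_If=f$, so each successful step at least halves the error bound. Start from the zero estimate and perform $j$ steps in each round.

If all previous steps succeed, round $r$ starts from a baseline with error at most $D_r=2^{-j(r-1)}$. Its $i$th step uses $\Delta=2^{1-i}D_r$. The affine function $\tilde f-b$ is bounded by $2D_r$ on the cube, so $A=4D_r$ is valid. Thus $T\le C2^{ik}$.

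Assign this step failure probability $2^{-(j-i)/2}/(20R)$. These probabilities sum to less than $\frac15$ over all steps and rounds. The total number of users is at most
$$CR^2\epsilon^{-2}\sum_{i=1}^j2^{ik}2^{(j-i)/2}\le CR^22^{jk}\epsilon^{-2}.$$
Take the largest $j$ for which the right side is at most $n$, or $j=0$ if there is none. With probability at least $4/5$, the final error is at most $2^{-jR}\le(CR^2/N)^{R/k}$.

**Lower bound.** Let $X$ be uniform, and let $o$ be the center of $B=[0,1]^d$. Set $a_r=a_0\rho^r$, with $a_0=1/(2+2d)$ and $\rho\le\frac12$. With independent uniform coefficients and an independent uniform sign $\tau$, define
$$f(x)=\sum_{r=0}^{R-1}a_r\big(\theta_r^0+\langle\theta_r',x-o\rangle\big)+a_R\tau .$$
This function is affine and bounded by one. Let $p_r$ be the sum of its terms with index at least $r$, so that $|p_r|\le2(1+d)a_r$.

Define $\mathbb P$ and $\mathbb Q$ as in Appendix B. In round $r$, Lemma 3 applies with $h=\frac14$ and $a=A=a_{r-1}$, and $T\ge c\rho^{-k}$. Hence (12) is at most $CN\rho^k$. This is at most $1/8$ for $\rho=cN^{-1/k}$ with $c$ small.

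The test of Appendix B, with the constant function in place of $\psi_o$, shows that $\|\hat f-f\|_2\ge a_R$ with probability at least $\frac14$ under the prior. Since $\frac14>\frac15$, we conclude that $\alpha_R\ge a_0\rho^R\ge(c/N)^{R/k}$. ∎
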